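# A Critical Depth for Credit Assignment with Strong Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong deep feedback control (Strong-DFC) trains a network while a controller holds its output at the label. Its theory identifies the feedback weights that yield exact gradients, but guarantees stability only when the controller is much slower than the neurons. We ask how deep a network these ideal feedback weights can hold at its target. For linear and ReLU networks of width $n$ at standard initialization, the critical depth is of order $n^{1/3}$. When the depth $L$ satisfies $L^3/n\to c$, the probability of stability converges to an explicit function of $c$ that does not depend on the gains of the controller. The same function is the limiting probability that some controller can clamp the output arbitrarily fast. Orthogonal linear networks start out stable, but minimizing control can destabilize them almost at once. Finally, discounting the feedback across layers keeps the gradient interpretation and removes the $n^{1/3}$ limit.

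## 1. Introduction

Deep feedback control (DFC) assigns credit by steering neural activity with a controller that observes the output error (Meulemans et al., 2021). In Strong-DFC, the controller moves the output all the way to the label, and plasticity reduces the control that this takes (Meulemans et al., 2022a). The updates are exact gradients when the feedback weights span the row space of the network Jacobian. The least-control principle extends this result to general equilibrium systems (Meulemans et al., 2022b).

These results concern a steady state, which is only useful if it is stable. Meulemans et al. (2021; 2022a) give a stability condition for a slow integral controller. They also write down the linearization of the full system, but obtain no interpretable criterion from it and check its stability empirically. For a related proportional controller, Fayyazi et al. (2026) analyze linear networks with up to two hidden layers and observe oscillations in deeper ones. To our knowledge, it has not been asked whether the feedback that is ideal for learning limits the depth of the network.

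Here, we show that it does. We compute the leading eigenvalue of the full dynamics at large depth, with no separation of timescales between neurons and controller. This gives a critical depth $L\asymp n^{1/3}$ for random networks, far below the depth $L\asymp n$ at which their gradients start to fluctuate appreciably (Hanin & Nica, 2020). It also shows that learning itself can cause instability. We then give a remedy, which corresponds to deleting a scaling factor from the feedback learning rule of Strong-DFC.

## 2. Background

We use the model of Meulemans et al. (2022a). For $1\le i\le L$,

$$\tau_v\dot v_i=-v_i+W_ir_{i-1}+Q_iu,\qquad u=u^{\rm int}+ke,\qquad \tau_u\dot u^{\rm int}=e-\alpha u^{\rm int}.\tag{1}$$

The input is $r_0=x$, the hidden rates are $r_i=\phi(v_i)$, the output $v_L\in\mathbb R^d$ is linear, and $e=y-v_L$ is the error for the label $y$. Biases are allowed, and all weights are constant on this timescale. We measure time in units of $\tau_v$, so $\tau_v=1$.

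Let $J_i=\partial v_L/\partial v_i$ at the steady state, let $J=[J_1,\dots,J_L]$, and let $Q$ stack the $Q_i$. The existing theory rests on two conditions.

**Condition 1.** $\operatorname{col}Q=\operatorname{row}J$. Equivalently, $Q=J^TM$ with $M$ invertible.

**Condition 2.** All eigenvalues of $JQ+\alpha I$ have positive real part.

Under Condition 1 and for $\alpha\to0$, the update $Q_iu\,r_{i-1}^T$ is the negative gradient of $\mathcal H=\frac12\|Qu\|^2$. Condition 2 gives stability for a slow integral controller. We call the feedback *ideal* if $Q=J^TM$ with $M$ symmetric positive definite. Ideal feedback satisfies both conditions, and the feedback learning rule of Strong-DFC is designed to reach it.

Throughout, we keep the controller fixed as the network grows.

**Condition 3.** The quantities $d$, $M$, $\tau_u>0$ and $k,\alpha\ge0$ do not depend on the network size, and $k+\alpha>0$. Either $\alpha=0$ or $M$ is a multiple of $I$.

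We write $a(\cdot)$ for the largest real part of an eigenvalue of a matrix, and $a_L$ for its value at the linearization of (1). The steady state is *stable* if $a_L<0$ and *unstable* if $a_L>0$.

## 3. Ideal feedback places deep networks at the edge of stability

**The layers act as delayed copies of the control signal.** Define the layer gains $K_j=J_{L-j}J_{L-j}^T$, so that $K_0=I$. With $Q=J^TM$, the transfer function from $u$ to $v_L$ is $P(s)M$, where

$$P(s)=\sum_{j=0}^{L-1}\frac{K_j}{(1+s)^{j+1}}.\tag{2}$$

If all $K_j=I$, then $P$ vanishes at $s=e^{2\pi\mathrm im/L}-1$ for $0<m<L$. A control signal whose period matches the transit time through the network therefore cancels itself at the output. These modes are damped only at rate about $2\pi^2m^2/L^2$.

**A sharp stability criterion.** Gain variations of order $1/L$ can overcome this damping. For a continuous function $A$ from $[0,1]$ to the real symmetric matrices, let

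$$\Xi_m(A)=-2\pi\mathrm im\int_0^1A(t)e^{-2\pi\mathrm imt}\,dt,\qquad \Lambda(A)=\max_{m\ge1}\big[a(\Xi_m(A))-2\pi^2m^2\big].$$

The maximum exists because $\|\Xi_m\|=O(m)$.

**Theorem 1.** *Consider networks of depth $L\to\infty$ with ideal feedback, such that $L(K_{\lfloor Lt\rfloor}-I)\to A(t)$ uniformly on $[0,1)$. Then*

$$L^2a_L\to\Lambda(A).$$

*The same holds with $a_L$ replaced by the largest real part of a zero of $\det P$.*

The limit does not involve $k$, $\alpha$, $\tau_u$ or $M$ (full proof in App. A). For example, $K_j=(1+g/L^2)^jI$ gives $\Lambda=g-2\pi^2$. In that case, stability is lost once squared gradient norms grow by more than a factor $1+2\pi^2/L$ over the entire network.

**The obstruction applies to every controller.** An integrator that slows down with depth can always restore stability (App. A.2), but it then holds the output only loosely. To measure what any controller can do, start the linearized network at rest and move the target by the $l$-th unit vector. With $e^{(l)}$ the resulting error, define the *clamping cost*

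$$\mathcal C=\sum_{l=1}^d\ \inf_{u\text{ bounded}}\int_0^\infty\|e^{(l)}(t)\|^2\,dt.$$

This cost is the same for every $Q$ satisfying Condition 1. The following is a special case of a classical performance limitation (Qiu & Davison, 1993).

**Proposition 2.** *If all zeros of $\det P$ have negative real part, then $\mathcal C=0$. If $s_0$ is a zero with positive real part, then $\mathcal C\ge2\operatorname{Re}s_0/|s_0|^2$.*

## 4. Initialization and learning both cross the edge

**Random networks have critical depth $n^{1/3}$.** By a *Gaussian network* we mean a linear network ($\mu=1$) or a ReLU network ($\mu=2$) of hidden width $n$. Its weights are independent $\mathcal N(0,\mu/n)$, and its biases are independent, centered, nondegenerate Gaussians. In the linear case, $J$ does not depend on the input or label. In the ReLU case, we fix an input and evaluate $J$ at its feedforward activation pattern. This is the steady-state Jacobian for all labels near the feedforward output.

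Let $B$ be the Brownian motion on symmetric $d\times d$ matrices with

$$\mathbb E[B_{ab}(1)B_{a'b'}(1)]=\mu(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})+(\mu-1)\delta_{ab}\delta_{a'b'}.$$

Put $p(c)=\mathbb P(\Lambda(\sqrt c\,B)<0)$ for finite $c$, and $p(\infty)=0$.

**Theorem 3.** *Consider Gaussian networks with ideal feedback. Let $L,n\to\infty$ with $L^3/n\to c\in[0,\infty]$. Then*

$$\mathbb P(\text{stable})\to p(c)\qquad\text{and}\qquad\mathbb P(\mathcal C=0)\to p(c).$$

*We have $p(0)=1$, and $0<p(c)<1$ for $0<c<\infty$. For $d=1$, with $Z$ standard normal and $\Phi$ its distribution function,*

$$p(c)=\mathbb E\prod_{m\ge1}\Phi\left(\sqrt2\left[\frac{2\pi^2m^2}{\sqrt{(3\mu-1)c}}-Z\right]\right).$$

*If $c=\infty$ and $L/n\to0$, then $\mathcal C\sqrt{n/L^3}$ is asymptotically bounded away from zero in probability.*

The exponent has a simple origin. The gains perform a random walk of size $\sqrt{L/n}$, while Theorem 1 tolerates variations of size $1/L$. Depths $L\gtrsim n$ need a separate argument (full proof in App. B.1).

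**Minimizing control destabilizes orthogonal networks.** Orthogonal initialization (Saxe et al., 2014) removes the random walk. Take a linear network with $\|W_1\|\le1$, orthogonal $W_2,\dots,W_{L-1}$, and $W_LW_L^T=I$. Let the data have finite second moments, and let neither the data nor the initial prediction $\hat y=W_L\cdots W_1x$ depend on $L$. We train with the idealized Strong-DFC flow $\dot W_i=\mathbb E[Q_iu\,r_{i-1}^T]$, evaluated at steady state with $\alpha=0$ and with the feedback kept ideal.

**Theorem 4.** *Suppose $\Delta=\mathbb E\|y\|^2-\mathbb E\|\hat y\|^2>0$, and fix $\vartheta>2\pi^2d/\Delta$. For large $L$ and any width, the steady state is stable at initialization. At learning time $\vartheta/L$ it is unstable and $\mathcal C>0$, although the mean squared loss has changed by only $O(1/L)$. For $d=1$ the threshold is sharp: $L^2a_L\to\vartheta\Delta-2\pi^2$ for every $\vartheta\ge0$.*

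The proof is in App. B.2.

## 5. Discounted feedback restores stability

We now attenuate the feedback to distant layers. With $M$ symmetric positive definite and $0<\gamma\le1$, let

$$Q_i=\gamma^{L-i}J_i^TM.\tag{3}$$

**Theorem 5.** *The feedback (3) has the following properties.*

*(a) For $\alpha=0$, the update $\gamma^{i-L}Q_iu\,r_{i-1}^T$ is the negative gradient in $W_i$, at fixed $Q$, of $\mathcal H_\gamma=\frac12\sum_l\gamma^{l-L}\|Q_lu\|^2$.*

*(b) Let $k\tau_u>1$ and $\rho=1-1/(k\tau_u)$. Every network with $\gamma K_j\preceq\rho K_{j-1}$ for all $j$ is stable. For fixed $\gamma<\rho$, a Gaussian network is stable with probability at least $1-Ce^{-n/C}$, where $C$ does not depend on $n$ or $L$.*

*(c) Fix $g,\eta>0$ and let $\gamma=1-g/L$. If $L\to\infty$ and $L\le n^{1-\eta}$, a Gaussian network is stable with probability tending to one.*

Part (b) removes the depth limit, at the price of weak feedback to distant layers. In part (c), the total attenuation is only about $e^{-g}$, and the admissible depth is still almost linear in the width (full proof in App. C.1).

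**The anti-Hebbian rule contains this discount.** Strong-DFC learns $Q$ from noise with correlation time $\tau_\epsilon$. Meulemans et al. (2022a) observed that the noise correlations decay by a factor $\gamma=\tau_\epsilon/(\tau_v+\tau_\epsilon)$ per layer, and they scale their rule by $\gamma^{i-L}$ to compensate. Without this scaling, the fixed points of the rule have the layer dependence in (3) (App. C.2). For this $\gamma$, the requirement $\gamma<\rho$ reads $k\tau_u>\tau_v+\tau_\epsilon$.

## 6. Discussion

Conditions 1 and 2 constrain the network at zero frequency. Condition 1, however, also fixes the zeros of its transfer function, and these leave a margin of only $2\pi^2/L^2$. Random initialization and learning can each use up this margin. The failure appears as a slow oscillation, whose period in the setting of Theorem 1 is close to $L\tau_v/m$ for an integer $m$. This is consistent with the original theorems, which assume stability or a slow controller, and with the original experiments, which use few layers.

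Our analysis has three main limits. (i) For nonlinear networks it is local, and Theorem 3 does not cover labels that change the ReLU activation pattern. (ii) The limit laws are asymptotic, and we have not tested them by simulation. (iii) We do not show that the hypotheses of Theorem 5 persist throughout training. Within these limits, the results favor feedback that decays across layers, even though it violates Condition 1.

## A. Proofs and discussion for Section 3

### A.1 Proof of Theorem 1

Lemma S1 reduces the spectrum to a $d\times d$ determinant. Lemma S2 excludes high frequencies, and Lemma S3 locates the remaining eigenvalues. Write

$$z=1+s,\qquad h(s)=\frac{\tau_us+\alpha}{1+k(\tau_us+\alpha)},\qquad G(s)=h(s)M^{-1}+P(s),$$

and call the zeros of $\det G$ *roots*. From Lemma S2 onward we also allow $h\equiv0$, for which the roots are the zeros of $\det P$.

**Lemma S1.** *A point $s\ne-1$ that is not a pole of $h$ is an eigenvalue of the linearization of (1) if and only if it is a root.*

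*Proof.* For an eigenvector, the layer equations determine $v$ from $u$ and give $v_L=\sum_iz^{-(L-i+1)}J_iQ_iu=P(s)Mu$. Also $u^{\rm int}=u+kv_L$, so the eigenvector is nonzero exactly when $u\ne0$. The remaining equation is $(\tau_us+\alpha)(u+kv_L)=-v_L$, which is equivalent to $G(s)Mu=0$. ∎

For an eigenvalue $\nu$ of $M^{-1}$, put $b(s)=1+\nu sh(s)$. Unless $h\equiv0$, the numerator of $b$ is $\nu\tau_us^2+(\nu\alpha+k\tau_u)s+1+k\alpha$. Its coefficients are positive by Condition 3, and $|b|\to\infty$ at infinity. Hence, for some $\eta_0\in(0,1)$ and $b_0>0$, the function $h$ is holomorphic and $|b|\ge b_0$ on $\operatorname{Re}s\ge-\eta_0$.

Let $\Omega=\{s:\operatorname{Re}s\ge-\min(\eta_0,|s|^2/4)\}$. On $\Omega$ we have $|z|^2\ge1+|s|^2/2$. Since $b'(0)\ge0$, we also have $|b|\ge\operatorname{Re}b\ge1-O(|s|^2)$ near zero in $\Omega$. Using this bound near zero and $b_0$ elsewhere gives, for large $L$,

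$$|b(s)|\ge\max\big(b_0,|z|^{-L/2}\big)\quad\text{on }\Omega.\tag{4}$$

We will also use the identity

$$sG(s)=\big[(1-z^{-L})I+sh(s)M^{-1}\big]+s\sum_{j=0}^{L-1}(K_j-I)z^{-j-1}.\tag{5}$$

**Lemma S2.** *Suppose $\|K_j-I\|\le C_1/L$ for all $j$. For every $C_2>0$ there is $R$ such that, for large $L$, all roots with $\operatorname{Re}s\ge-C_2/L^2$ satisfy $|s|\le R/L$.*

*Proof.* Such a root outside $\Omega$ has $|s|^2<4C_2/L^2$. Now take a nonzero root in $\Omega$. The bracket in (5) is a normal matrix with eigenvalues $b-z^{-L}$. By (4),

$$|b-z^{-L}|\ge|b|\,(1-|z|^{-L/2})\ge\tfrac12b_0(1-|z|^{-L}).$$

The last term of (5) has norm at most

$$\frac{C_1|s|}{L}\cdot\frac{1-|z|^{-L}}{|z|-1}.$$

A root therefore requires $|z|-1\le2C_1|s|/(b_0L)$. On the other hand,

$$|z|-1\ge\sqrt{1+|s|^2/2}-1\ge\tfrac15|s|\min(|s|,1).$$

For large $L$, this forces $|s|\le10C_1/(b_0L)$. ∎

**Lemma S3.** *Let $\varepsilon\to0$ with $1/(L\varepsilon)\to\theta<\infty$, and suppose $(K_{\lfloor Lt\rfloor}-I)/\varepsilon\to A(t)$ uniformly. Fix a positive $R\notin2\pi\mathbb Z$. For large $L$, the roots with $|s|\le R/L$, counted with multiplicity, consist of $d$ roots for each integer $m$ with $0<2\pi|m|<R$. These satisfy*

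$$Ls\to2\pi\mathrm im,\qquad (L/\varepsilon)\operatorname{Re}s\to\operatorname{Re}\lambda-2\pi^2m^2\theta,$$

*where $\lambda$ runs through the eigenvalues of $\Xi_m(A)$.*

*Proof.* Locally uniformly in $w$, we have $G(w/L)/L\to\frac{1-e^{-w}}{w}I$. Hurwitz's theorem gives the count and the first limit.

Next put $s=(2\pi\mathrm im+\varepsilon\zeta)/L$. Since $1/L=O(\varepsilon)$,

$$L\log z=2\pi\mathrm im+\varepsilon\zeta+2\pi^2m^2/L+O(\varepsilon^2).$$

The last term of (5), divided by $\varepsilon$, is a Riemann sum tending to $-\Xi_m(A)$. Thus, locally uniformly in $\zeta$,

$$sG(s)/\varepsilon\to(\zeta+2\pi^2m^2\theta)I+2\pi\mathrm im\theta\,h(0)M^{-1}-\Xi_m(A).$$

By Condition 3, the middle term is a purely imaginary multiple of $I$. A second application of Hurwitz's theorem locates all $d$ roots. ∎

*Proof of Theorem 1.* Apply Lemma S2 with $C_2>|\Lambda(A)|$, and enlarge $R$ to include a maximizing $m$. Then apply Lemma S3 with $\varepsilon=1/L$, noting that $\Xi_{-m}=\overline{\Xi_m}$. Among roots with $|s|\le R/L$, the largest value of $L^2\operatorname{Re}s$ tends to $\Lambda(A)$. All other roots have $L^2\operatorname{Re}s<-C_2$. Lemma S1 gives the first claim, and $h\equiv0$ gives the second. ∎

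### A.2 Other controllers

*Proof of Proposition 2.* Let $f_l$ be the $l$-th unit vector. For bounded $u$ and $\operatorname{Re}s>0$, Laplace transforms satisfy $\hat e^{(l)}=f_l/s-PM\hat u$. Let $\xi$ be a unit vector with $\xi^*P(s_0)=0$. Cauchy–Schwarz gives

$$\frac{|\xi_l|^2}{|s_0|^2}\le\|\hat e^{(l)}(s_0)\|^2\le\frac1{2\operatorname{Re}s_0}\int_0^\infty\|e^{(l)}\|^2\,dt.$$

Summing over $l$ proves the lower bound.

If all zeros have negative real part, take $\hat u=(PM)^{-1}f_l\,\lambda/(s(s+\lambda))$ with $\lambda>0$. This is strictly proper, because $P(s)\sim I/s$ at infinity. Apart from a simple pole at zero, its poles have negative real part, so $u$ is bounded. The error is $e^{-\lambda t}f_l$, and its cost tends to zero as $\lambda\to\infty$. ∎

**Slow integrators.** For $k=0$, ideal feedback is stable whenever $\tau_uM^{-1}\succ\sum_j(j+1)K_j$. Indeed, suppose $G(s)\xi=0$ with $\xi\ne0$ and $\operatorname{Re}s\ge0$. Since $|\operatorname{Im}z^{-j}|\le j|\operatorname{Im}s|$, the imaginary part of $\xi^*G\xi=0$ forces $s$ to be real. But then $\xi^*G\xi>0$.

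## B. Proofs for Section 4

### B.1 Proof of Theorem 3

We first write the gains as a martingale, using the sign symmetry of Hanin & Nica (2020). We then treat $L\ll n$ and $L\gtrsim n$ in turn.

**Lemma S4.** *Jointly in law,*

$$K_j=K_{j-1}+K_{j-1}^{1/2}U_jK_{j-1}^{1/2},\tag{6}$$

*where the $U_j$ are independent copies of $\frac1n\sum_{l=1}^n\chi_lg_lg_l^T-I$. Here all variables are independent, $g_l\sim\mathcal N(0,I_d)$, and $\chi_l=1$ (linear) or $\chi_l$ is uniform on $\{0,2\}$ (ReLU).*

*Proof.* For ReLU, draw Gaussian weights $\tilde W_i$, Gaussian biases, and independent uniform diagonal sign matrices $\Theta_i$. Put $W_i=S_i\tilde W_iS_{i-1}$ and multiply the $i$-th bias by $S_i$. Here $S_0=S_L=I$, and the other diagonal sign matrices $S_i$ are chosen recursively so that $v_i$ has sign pattern $\Theta_i$.

Given the Gaussian variables, these $S_i$ are independent and uniform, so the new network has the required law. Its Jacobians are $J_i=\tilde W_LD_{L-1}\cdots\tilde W_{i+1}D_iS_i$ with $D_i=(I+\Theta_i)/2$. When computing gains, we may therefore treat the masks as independent of the weights.

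In both the linear and the ReLU case, given the later layers, the columns of $J_iW_i$ are then independent $\mathcal N(0,\mu K_{L-i}/n)$. This yields (6). ∎

We extend (6) to all $j\ge0$. The matrix $\sqrt nU_j$ is centered and has the covariance of $B(1)$. Put $\kappa=\mathbb E\|B(1)\|_F^2$, and let $\|\cdot\|_q$ be the $L^q$ norm of the Frobenius norm.

Burkholder's inequality gives $\|\sum d_j\|_q^2\le C_q\sum\|d_j\|_q^2$ for martingale differences and $q\ge2$. In particular, $\|U_j\|_q=O(n^{-1/2})$. Orthogonality of increments gives the first bound below, and Burkholder's inequality with Gronwall's lemma gives the second:

$$\|K_j\|_2^2\le d\,e^{\kappa j/n},\qquad\|K_j-K_l\|_q\le C_{q,t}\sqrt{(j-l)/n}\quad(l\le j\le nt).\tag{7}$$

Passing to subsequences, we may assume that $L/n\to t_*\in[0,\infty]$.

**The case $t_*=0$.** Put $\varepsilon=\sqrt{L/n}$. Diagonalizing $K$ shows that $\|K^{1/2}UK^{1/2}-U\|_F\le\|K-I\|\,\|U\|_F$. By (7) and Doob's inequality,

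$$\mathbb E\max_{j<L}\Big\|K_j-I-\sum_{l\le j}U_l\Big\|_F^2=O(\varepsilon^4).$$

Donsker's theorem for triangular arrays now gives $(K_{\lfloor Lt\rfloor}-I)/\varepsilon\Rightarrow B(t)$. By Skorokhod's representation, we may take this convergence to be uniform and almost sure.

Integration by parts and orthogonality of the Fourier basis give

$$\Xi_m(B)=\int_0^1(1-e^{-2\pi\mathrm imt})\,dB=B(1)+\frac{Z_m+\mathrm iZ_m'}{\sqrt2},\tag{8}$$

where $B(1)$ and all $Z_m,Z'_m$ are independent and identically distributed.

If $c<\infty$, Theorem 1 gives $L^2a_L\to\Lambda(\sqrt cB)$, and likewise for the zeros of $\det P$. For $c=0$, this limit is $-2\pi^2$. For $c>0$, note that $\sigma=\operatorname{tr}B(1)/d$ is a nondegenerate Gaussian independent of the process $B(t)-t\sigma I$. Hence $\Lambda(\sqrt cB)$ is $\sqrt c\,\sigma$ plus an independent variable, and it has a positive density. With Proposition 2, both probability limits follow, as does $0<p(c)<1$. For $d=1$, conditioning on $B(1)$ in (8) gives the product formula.

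If $c=\infty$, Lemma S3 applies with $\theta=0$. Given $B(1)$, the events $\{\operatorname{Re}\operatorname{tr}\Xi_m>0\}$ are independent and have the same positive probability. Almost surely, therefore, some $\Xi_m$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$, which gives instability. With $h\equiv0$, Proposition 2 gives

$$\mathcal C\ge\sqrt{L^3/n}\,\Big(\frac{\operatorname{Re}\lambda}{2\pi^2m^2}+o(1)\Big).$$

**The case $t_*>0$.** Here $c=\infty$, and the gains are no longer close to $I$. We show that separated frequencies give conditionally independent chances of an unstable root.

Choose $\omega\in(2\pi/L)\mathbb Z$ with $\omega\sim n^{-3/4}$. Let $\mathcal D$ be the closed unit disc about $w_0=\kappa+2$. For fixed $m\ge1$ and $w\in\mathcal D$, set $z=\exp(\mathrm im\omega+w/n)$. Then $s\to0$, and $\operatorname{Re}s=\operatorname{Re}w/n+O(n^{-3/2})$ is positive for large $n$. Summation by parts gives, uniformly on $\mathcal D$,

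$$sG(s)=I+\sum_{j=1}^{L-1}e^{-wj/n}e^{-\mathrm im\omega j}(K_j-K_{j-1})-e^{-wL/n}K_{L-1}+o(1).\tag{9}$$

Fix $N$. For each integer $l\ne0$, we have $\frac1n\sum_{j\le nt}e^{\mathrm il\omega j}\to0$. By the functional central limit theorem, the martingales $\sum_{j\le nt}e^{-\mathrm im\omega j}U_j$, $0\le m\le N$, converge jointly to independent processes $B,B^{(1)},\dots,B^{(N)}$. The real and imaginary parts of each $B^{(m)}$ are independent copies of $B/\sqrt2$. By (7) with $q=4$, the processes $K_{\lfloor nt\rfloor}$ are tight with continuous limits.

We use the following case of Theorem 2.2 of Kurtz & Protter (1991). Suppose adapted integrands converge jointly with martingale integrators in the Skorokhod topology, and the integrators have uniformly bounded expected quadratic variation at each time. Then the stochastic integrals converge jointly with them.

It follows that any limit $X$ of $K_{\lfloor nt\rfloor}$ solves

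$$dX=X^{1/2}\,dB\,X^{1/2},\qquad X(0)=I.$$

(Li et al., 2022, study diffusions of this type for forward covariances.) Itô's formula gives $d\log\det X=\operatorname{tr}dB-\frac\kappa2dt$, so $X$ stays positive definite. The coefficients are locally Lipschitz there, so $X$ is determined by $B$.

By the same theorem, the functions (9) for $1\le m\le N$ converge jointly in law, uniformly on $\mathcal D$, to

$$F_m(w)=I+\int_0^{t_*}e^{-wt}X^{1/2}\,dB^{(m)}X^{1/2}-e^{-wt_*}X(t_*).$$

Uniformity follows by integrating by parts in $t$. When $t_*=\infty$, the last term is absent, and the tails are uniformly small by the first bound in (7), since $\operatorname{Re}w>\kappa$.

Given $B$, the $F_m$ are independent, identically distributed Gaussian holomorphic functions. The support of a Gaussian law contains its mean plus its Cameron–Martin space. Since $X$ is invertible and $B$ is nondegenerate on symmetric matrices, the support here contains the mean plus $\int_0^{\min(t_*,1)}e^{-wt}f(t)\,dt$, for every continuous $f$ with complex symmetric values. Distinct exponentials are linearly independent, so we can choose $f$ to make the resulting function equal $0$ at $w_0$ and $I$ at $w_0+\frac12$.

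Let $\mathcal O$ be the set of holomorphic matrix functions whose determinant vanishes somewhere inside $\mathcal D$, but not identically. This set is open by Rouché's theorem, and it meets the support. Thus $p_B=\mathbb P(F_1\in\mathcal O\mid B)>0$ almost surely. The portmanteau theorem gives

$$\limsup\mathbb P(\text{no root has }\operatorname{Re}s>0)\le\mathbb E(1-p_B)^N.$$

Letting $N\to\infty$ proves instability with probability tending to one. Taking $h\equiv0$ proves the same for the event $\mathcal C>0$. ∎

### B.2 Proof of Theorem 4

We expand the flow over a short time and apply Theorem 1. Write $e=y-\hat y$ for the initial feedforward error. At all times,

$$Q_iu=J_i^T(JJ^T)^{-1}(y-W_L\cdots W_1x).$$

Initially $JJ^T=LI$, and $W_l\cdots W_{i+1}J_i^T=J_l^T$ for $1\le i\le l<L$. Hence, at initialization,

$$Q_iu=J_i^Te/L,\qquad J_lv_l=\hat y+(l/L)e,\qquad\|\dot W_i\|\le C_0/L,$$

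where $C_0$ depends only on the second moments of the data.

Suppose every $W_i$ is within $(C_0\vartheta+1)/L^2$ of its initial value in operator norm. Then every product of consecutive weight matrices has changed by $O(1/L)$. In root mean square, $Q_iu$ has changed by $O(L^{-2})$ and $v_i$ by $O(1/L)$. Thus $\dot W_i$ has changed by $O(L^{-2})$. For large $L$, the flow therefore stays in this neighborhood up to time $\vartheta/L$, and the loss changes by $O(1/L)$. With initial values on the right,

$$W_i(\vartheta/L)-W_i(0)=\vartheta L^{-2}J_i^T\,\mathbb E[e\,r_{i-1}^T]+O(L^{-3}).$$

Expanding $J_iJ_i^T$ to first order gives, uniformly in $i$,

$$L(K_{L-i}-I)=\frac\vartheta L\sum_{l=i}^{L-1}\mathbb E\Big[e\hat y^T+\hat ye^T+\frac{2l}{L}ee^T\Big]+O(1/L).$$

Theorem 1 thus applies with

$$A(t)=\vartheta t\,\mathbb E[e\hat y^T+\hat ye^T]+\vartheta(2t-t^2)\,\mathbb E[ee^T].$$

Both $t$ and $t^2$ integrate against $\sin(2\pi mt)$ on $[0,1]$ to $-1/(2\pi m)$. Hence $\operatorname{Re}\operatorname{tr}\Xi_m=\operatorname{tr}A(1)=\vartheta\Delta$ for every $m$. It follows that $\Lambda(A)\ge\vartheta\Delta/d-2\pi^2$, with equality when $d=1$ or $\vartheta=0$. Theorem 1 and Proposition 2 give all the claims. ∎

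## C. Proofs and discussion for Section 5

### C.1 Proof of Theorem 5

**(a)** Differentiating the steady-state equation $v_L=y$ gives $JQ\,du=-J_i\,dW_i\,r_{i-1}$, and $JQ=\sum_j\gamma^jK_jM$ is invertible. By (3), $\sum_l\gamma^{l-L}Q_l^TQ_l=MJQ$. Therefore

$$d\mathcal H_\gamma=u^TMJQ\,du=-(J_i^TMu)^T\,dW_i\,r_{i-1}.$$

The claim follows from $J_i^TM=\gamma^{i-L}Q_i$.

**(b)** We adapt the Eneström–Kakeya argument, for which Dirr & Wimmer (2007) give a matrix version. Lemma S1 holds with $K_j$ replaced by $\tilde K_j=\gamma^jK_j$ in (2). Set $\tilde K_L=0$ and $\Gamma_j=\rho\tilde K_{j-1}-\tilde K_j$. Then

$$(z-\rho)P=I-\sum_{j=1}^L\Gamma_jz^{-j},\qquad\sum_{j=1}^L\Gamma_j=I-(1-\rho)\sum_{j<L}\tilde K_j\preceq\rho I.$$

Suppose $\Gamma_j\succeq-\varepsilon_jI$ with $\varepsilon_j\ge0$. For $\operatorname{Re}s\ge0$ and a unit vector $\xi$,

$$\operatorname{Re}\xi^*(z-\rho)P\xi\ge1-\sum_j|\xi^*\Gamma_j\xi|\ge1-\rho-2\sum_j\varepsilon_j.$$

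With $\delta=1-\rho$ and $\alpha'=\alpha/\tau_u$, the controller term is

$$(z-\rho)h(s)=\frac1k\Big(s+\frac{\alpha'\delta}{s+\alpha'+\delta}\Big),$$

which has nonnegative real part. Hence the network is stable whenever $2\sum_j\varepsilon_j<1-\rho$. Taking $\varepsilon_j=0$ proves the first claim.

For Gaussian networks, (6) allows $\varepsilon_L=0$ and, for $j<L$,

$$\varepsilon_j=\gamma^{j-1}\operatorname{tr}(K_{j-1})\,\big(\|U_j\|-(\rho-\gamma)\big)_+.$$

The last factor is independent of $K_{j-1}$, and Bernstein's inequality bounds its mean by $Ce^{-n/C}$. Since $\mathbb E\operatorname{tr}K_{j-1}=d$, summing over $j$ and applying Markov's inequality proves the second claim.

**(c)** Put $Y(z)=\sum_{j=1}^{L-1}\gamma^j(K_j-K_{j-1})z^{-j}$. Summation by parts gives

$$(z-\gamma)G=\big[(1-\gamma^Lz^{-L})I+(s+g/L)hM^{-1}\big]+Y(z)-\gamma^Lz^{-L}(K_{L-1}-I).$$

The bracket is normal, with eigenvalues $b+\nu gh/L-\gamma^Lz^{-L}$. The ratio $h/b$ is bounded on $\operatorname{Re}s\ge0$. By (4), these eigenvalues have modulus at least $b_0(1-e^{-g}-O(1/L))$ there. By (7), the last term tends to zero in probability, uniformly on this half-plane.

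It remains to bound $Y$. It vanishes at infinity, so by the maximum principle it suffices to consider $z=1+\mathrm i\omega$. Burkholder's inequality and (7) give

$$\|Y(z)\|_q\le C\sqrt{L/n}\,/|z|,\qquad\|Y'(z)\|_q\le CL\sqrt{L/n}\,/|z|.$$

By the fundamental theorem of calculus and Hölder's inequality,

$$\mathbb E\sup_\omega\|Y\|_F^q\le q\int_{\mathbb R}\|Y\|_q^{q-1}\|Y'\|_q\,d\omega=O\big(L(L/n)^{q/2}\big).$$

For $q>2/\eta$, this tends to zero. Thus, with probability tending to one, no root has $\operatorname{Re}s\ge0$. ∎

### C.2 Fixed points of the unscaled feedback rule

Without its scaling factor, the rule is $\dot Q_i\propto-(Q_iu+\epsilon_i)u_{\rm hp}^T-\beta Q_i$ with $\beta>0$. The $\epsilon_i$ are independent, identically scaled Ornstein–Uhlenbeck inputs to the neurons. The high-pass signal is $u_{\rm hp}=u-u_{\rm lp}=\tau_f\dot u_{\rm lp}$.

Consider a stable linearized loop at stationarity. The noise autocovariance is proportional to $e^{-|t|/\tau_\epsilon}I$. Hence the covariance of any linear response with the present noise is proportional to its transfer function at $s=1/\tau_\epsilon$. Noise in layer $i$ enters the controller through the factor $z^{-(L-i+1)}J_i$. Therefore $\mathbb E[\epsilon_iu_{\rm hp}^T]=\gamma^{L-i}J_i^TN$, with $N$ independent of $i$, and a fixed point of the mean rule satisfies

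$$Q_i\big(\mathbb E[uu_{\rm hp}^T]+\beta I\big)=-\gamma^{L-i}J_i^TN.$$

Stationarity makes $\mathbb E[u_{\rm lp}u_{\rm hp}^T]$ antisymmetric. The matrix in parentheses thus has positive definite symmetric part and is invertible, so $Q_i=\gamma^{L-i}J_i^TQ_L$. This identifies the layer dependence. It does not show that the rule converges, or that $Q_L$ is symmetric positive definite as Theorem 5 assumes.
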